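\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}

\title{Optimal Tight-Frame Designs for\\
Calibrated Volume-Sampled Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Calibrated volume sampling estimates a ridge fit without bias from exactly
$s$ of the $m$ rows of a design. All unit-norm tight frames of a given size
share the same calibrated penalty, but their worst-response risks differ.
We ask which frame is best.

Our main result answers this for the isotropic query whenever the dimension
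or the codimension divides $m$. In the first case, equal numbers of signed
copies of an orthonormal basis are optimal. In the second, an orthogonal sum
of equal regular simplices is optimal. One design works for every scalar
target and every feasible budget. For $2\le s\le m-2$ there are no other
minimizers. Repetition therefore strictly beats any nontrivial equiangular
tight frame of the same size. Its advantage over other frames can approach
a factor equal to the dimension.

The proof compares the Laplace transform of a determinant-weighted subframe
spectrum with that of a hypergeometric law. Without the weight, this gives
a sharp matrix moment generating function bound for sampling frame vectors
without replacement. We also prove a strict sector inequality for every
unit-norm tight frame, with no computer assistance. It yields the sharp
isotropic risk and all maximizing responses for real equiangular tight
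frames through four deletions, and for doubly transitive ones at all
feasible budgets.
\end{abstract}

\section{Introduction}\label{sec:intro}
Two designs with the same Gram matrix are equally good for full-data ridge
regression. They need not be equally good when only a sample of their rows
will be labelled. How should the rows be arranged? Should they be spread
as evenly as possible, or should a few directions be repeated?

We ask this for the procedure of \citet{rhee2026}. It draws $s$ distinct
rows with probability proportional to a regularized determinant and fits
ridge regression on them. A single calibrated penalty makes the fit unbiased
for a prescribed full-data target. Its sharp risk is the largest ratio of
covariance trace to full penalized loss over all fixed responses.

Rhee computes this risk on balanced coordinate replicas and, for at most
three deletions, on real equiangular tight frames (ETFs). Both are unit-norm
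tight frames. The penalty depends on a design only through its size and Gram
matrix. All such frames of one size therefore run with identical parameters,
and their risks can be compared directly.

Erasure theory suggests that ETFs should win. We prove that replicas win,
against every unit-norm tight frame and at every feasible budget. A duality
gives the optimum in a second family of sizes.
Table~\ref{tab:scope} lists the results.

\begin{table}[ht]
\centering\small
\caption{Results for unit-norm tight frames with $m$ rows in $\mathbb R^d$.
The target is scalar and the budget $s<m$ is feasible.}\label{tab:scope}
\begin{tabular}{@{}p{.32\textwidth}p{.13\textwidth}p{.48\textwidth}@{}}
\toprule
Assumption & Query & Conclusion\\
\midrule
$d$ divides $m$ & Isotropic
 & Replicas are optimal, uniquely if $2\le s\le m-2$.\\[2pt]
$m-d$ divides $m$ & Isotropic
 & Simplex sums are optimal, uniquely if $2\le s\le m-2$.\\[2pt]
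Any frame & Isotropic
 & Average normalized risk is strictly larger on residual responses than on
 fitted ones.\\[2pt]
ETF with $s\ge m-4$, or doubly transitive ETF & Isotropic
 & Sharp risk and all maximizing responses.\\[2pt]
$d$ divides $m$; $s\ge d\ge2$ & Any PSD
 & A rotated replica is optimal within a factor two.\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Mathematical contributions.}
We attach to each frame a scalar random variable $\xi$. It is an eigenvalue
of the selected Gram matrix, weighted by the matching eigenvalue of the
adjugate. Its first two moments do not depend on the frame, and the sector
inequality follows from them.

Design optimality needs the whole Laplace transform of $\xi$. We expand the
transform in powers of the penalty. For a replica, each coefficient solves
Gauss's hypergeometric equation. The main technical result says that, for
any frame, the same coefficient is a subsolution. We prove it by writing the
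defect as an integral of rank-one terms with a definite sign.

\paragraph{Foundations and related work.}
The procedure, its calibration, the risk and the replica risk formula are
due to \citet{rhee2026}. They build on volume sampling for least squares
\citep{derezinski2018}, whose sharp covariance ceiling is given by
\citet{rheebyunseo2026}.

ETFs minimize the worst error from two erasures \citep{holmes2004}. They
also minimize the fourth spectral moment under independent erasures
\citep{haikin2018}. The closest precedent for our reversal is
\citet[Proposition~3.8 and Example~3.9]{bodmann2005}. There a doubled basis
beats an ETF in mean-square operator error at two erasures. We treat a
different loss, all budgets and all competing unit-norm tight frames.
Appendix~\ref{app:sources} gives further comparisons and credits the
classical tools.

\paragraph{Reading order.}
Section~\ref{sec:risk} reduces the risk averages to one reciprocal moment.
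Section~\ref{sec:sector} orders the two sectors.
Section~\ref{sec:comparison} proves the spectral comparison.
Section~\ref{sec:optimal} combines these results to find the optimal designs.

\section{The risk of a tight-frame design}\label{sec:risk}
\subsection{Fixed Gram matrix and fixed target}
Fix $1\le d<m$ and put $n=m/d$, which need not be an integer. Let
$\mathcal F(m,d)$ be the set of $X\in\mathbb R^{m\times d}$ with unit rows
$x_i^\top$ and $X^\top X=nI$. We call its members \emph{frames}. Write
\[
 P_i=x_ix_i^\top,\qquad G_S=\sum_{i\in S}P_i,\qquad \Pi=XX^\top/n.
\]
A scalar added to a matrix denotes that multiple of $I$. For $r>0$ and
$1\le s<m$, the law on size-$s$ subsets and the selected fit are
\begin{equation}\label{eq:law}
 \mathbb P(S)\propto\det(G_S+r),\qquad Q_S=(G_S+r)^{-1},\qquad
 w_S=Q_SX_S^\top y_S.
\end{equation}
The target $w_0=X^\top y/(n+\lambda_0)$ minimizes
$\|y-Xw\|^2+\lambda_0\|w\|^2$, where $\lambda_0>0$. The minimum is
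\[
 J_0(y)=\|(I-\Pi)y\|^2+\kappa\|\Pi y\|^2,\qquad
 \kappa=\frac{\lambda_0}{n+\lambda_0}.
\]

We use the following result of \citet[Theorem~2.1]{rhee2026}. Take a
full-column-rank design with Gram matrix $G$ and a target penalty
$A_0\succ0$. Some $R\succ0$, used in place of $r$ in \eqref{eq:law}, gives
$\E w_S=w_0$ for all $y$ if and only if $s>\tr\{G(G+A_0)^{-1}\}$. This $R$
is unique and is determined by $(G,A_0,m,s)$.

Here the condition reads $s>m/(n+\lambda_0)$. We call such a budget $s<m$
\emph{feasible}. For orthogonal $O$, the matrix $O^\top RO$ calibrates $XO$,
which has the same Gram matrix as $X$. Hence $R=rI$, with one $r$ for all
frames. At this penalty the sharp risk of a query $W\succeq0$ is
\[
 h_s(X,W)=\sup_{y\ne0}\frac{\tr(W\Cov w_S)}{J_0(y)},\qquad
 h_s(X)=h_s(X,I).
\]
The isotropic case has a direct meaning. The expected full objective at
$w_S$ is at most $\{1+(n+\lambda_0)h_s(X)\}J_0(y)$, and this factor is sharp.

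Two families will be extremal. If $d$ divides $m$, a \emph{replica} has $n$
signed copies of each vector of an orthonormal basis. If $m-d$ divides $m$,
a \emph{simplex sum} consists, up to row signs, of $m-d$ centered regular
simplices in mutually orthogonal subspaces. Each simplex has $m/(m-d)$
vertices. Define
\begin{equation}\label{eq:energy}
 \mathcal E(X)=\sum_{i,j}(x_i^\top x_j)^2\{1-(x_i^\top x_j)^2\}.
\end{equation}
It vanishes exactly when any two rows are parallel or orthogonal. By
tightness, this means that $X$ is a replica.

\subsection{Moments that do not depend on the frame}
For a symmetric $d$-by-$d$ matrix $A$, define $T_k(A)$ by
\[
 \adj(A+r)=\sum_{k=0}^{d-1}r^{d-1-k}T_k(A).
\]
Each $T_k(A)$ is a polynomial in $A$, and $T_0(A)=I$. On an eigenvector of
$A$, it acts as the elementary symmetric polynomial $e_k$ of the other
$d-1$ eigenvalues.

\begin{lemma}[Deletion identities]\label{lem:deletion}
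For every frame and every subset $S$ of size $s$,
\begin{equation}\label{eq:deletion}
 \sum_{i\in S}T_k(G_{S\setminus i})P_i=T_k(G_S)G_S,\qquad
 \sum_{i\in S}T_k(G_{S\setminus i})=(s-k)T_k(G_S).
\end{equation}
Moreover,
\begin{equation}\label{eq:mass}
 \sum_{|S|=s}T_k(G_S)=\binom{m-k}{s-k}\binom{d-1}{k}n^kI.
\end{equation}
\end{lemma}
\begin{proof}
The Sherman--Morrison formula gives $\adj(A+xx^\top)x=\adj(A)x$. Comparing
powers of $r$ yields $T_k(G_S)x_i=T_k(G_{S\setminus i})x_i$, and hence the
first identity.

The matrix $T_k(\sum_i z_iP_i)$ is homogeneous of degree $k$ in $z$. It is
affine in each $z_i$, because minors are affine under rank-one changes.
Thus $T_k(G_S)=\sum_{U\subseteq S,\,|U|=k}T_k(G_U)$. Counting the occurrences
of each $U$ proves the second identity. It also shows that the left side of
\eqref{eq:mass} is $\binom{m-k}{s-k}T_k(nI)$.
\end{proof}

Let $b_j$ be the coefficient of $z^j$ in
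$b(z)=(1+z)^{m-d-1}\{r+(r+n)z\}^{d-1}$, with $b_j=0$ outside
$0\le j\le m-2$. Put
\begin{equation}\label{eq:mu}
 \mu=\frac{n(b_{s-1}+b_{s-2})}{b_s+2b_{s-1}+b_{s-2}},\qquad
 \mu_1=\frac{(n-1)b_{s-2}}{b_{s-1}+b_{s-2}}.
\end{equation}

\begin{lemma}[Three matrix moments]\label{lem:moments}
For every frame, every $r>0$ and every $1\le s<m$,
\begin{equation}\label{eq:moments}
 \E Q_S=\frac{I}{\mu+r},\quad \E Q_SG_S=\frac{\mu I}{\mu+r},\quad
 \E Q_SG_S(G_S-1)=\frac{\mu\mu_1I}{\mu+r}.
\end{equation}
Also
\begin{equation}\label{eq:newton}
 n\mu_1<(n-1)\mu.
\end{equation}
\end{lemma}
\begin{proof}
Let $A_s,A_s',A_s''$ be the sums over $|S|=s$ of $\adj(G_S+r)$ times $I$,
$G_S$ and $G_S(G_S-1)$, respectively. By \eqref{eq:mass},
$\sum_sA_sz^s=(1+z)^2b(z)I$. Thus $A_s=(b_s+2b_{s-1}+b_{s-2})I$.

For affine $f$ we have $P_if(B+P_i)=P_if(B+1)$. Also
$\sum_{i\notin U}P_i=n-G_U$. The first identity in \eqref{eq:deletion}
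therefore gives
\[
 \sum_{|S|=s}\adj(G_S+r)G_Sf(G_S)
 =\sum_{|U|=s-1}\adj(G_U+r)(n-G_U)f(G_U+1).
\]
Hence $A_s'=nA_{s-1}-A_{s-1}'$ and $A_s''=(n-1)A_{s-1}'-A_{s-1}''$. Both
sequences vanish at $s=0$. Induction gives
\[
 A_s'=n(b_{s-1}+b_{s-2})I,\qquad A_s''=n(n-1)b_{s-2}I.
\]
The normalizer of \eqref{eq:law}, times $I$, equals $A_s'+rA_s$. Division
proves \eqref{eq:moments}.

Inequality \eqref{eq:newton} is equivalent to $b_sb_{s-2}<b_{s-1}^2$. This
follows from Newton's inequalities, since $b$ has only negative real roots
and $b_{s-1}>0$.
\end{proof}

\subsection{Reduction to one reciprocal moment}
Define the law of a random variable $\xi\in[0,n]$ by
\begin{equation}\label{eq:xi}
 \E f(\xi)=(\mu+r)\,\E\tr\{Q_Sf(G_S)\}/d
 =\frac{\sum_{|S|=s}\tr\{\adj(G_S+r)f(G_S)\}}
       {\sum_{|S|=s}\tr\adj(G_S+r)}.
\end{equation}
Lemma~\ref{lem:moments} gives $\E\xi=\mu$ and $\E\xi(\xi-1)=\mu\mu_1$.
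The frame enters our formulas through
\[
 \theta(X)=\E\frac{\xi}{\xi+r}.
\]
In particular, for every $r>0$,
\begin{equation}\label{eq:V}
 V_{s,r}(X):=\E\tr\{G_S(n-G_S)Q_S^2\}
 =\frac{d\{(n+r)\theta(X)-\mu\}}{\mu+r}.
\end{equation}

Now let $r$ be calibrated. Define the response operator $C$ by
$\tr\Cov w_S=y^\top Cy$. Responses in $\ker X^\top$ are \emph{residual},
and those in the range of $X$ are \emph{fitted}. The two sector averages are
\[
 c_R=\frac{\tr\{C(I-\Pi)\}}{m-d},\qquad c_F=\frac{\tr(C\Pi)}d.
\]

\begin{proposition}[Sector averages]\label{prop:averages}
At every feasible budget, $\kappa=r/(\mu+r)$ and
\begin{equation}\label{eq:averages}
 h_s(X)\ge c_R=\frac{V_{s,r}(X)}{n(m-d)}
 =\frac{(n+r)\theta-\mu}{n(n-1)(\mu+r)},\qquad
 \frac{c_F}{\kappa}=\frac{1-\kappa-\theta}{n}.
\end{equation}
\end{proposition}
\begin{proof}
Write $w_S=F_Sy$. Then $F_SX=G_SQ_S$ and $F_SF_S^\top=G_SQ_S^2$.
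Unbiasedness on fitted responses gives $\E G_SQ_S=(1-\kappa)I$. Hence
$\kappa=r/(\mu+r)$. We also obtain
\begin{equation}\label{eq:blocks}
 F_S(I-\Pi)F_S^\top=G_S(n-G_S)Q_S^2/n,\qquad
 F_S\Pi F_S^\top=G_S^2Q_S^2/n.
\end{equation}
A residual response has $w_0=0$ and $J_0(y)=\|y\|^2$. Averaging over an
orthonormal residual basis proves the claims about $c_R$. On the fitted
space we subtract the squared mean:
\[
 nc_F=\frac{\E\{\xi^2/(\xi+r)\}}{\mu+r}-(1-\kappa)^2
 =\frac{\mu-r\theta}{\mu+r}-(1-\kappa)^2
 =\kappa(1-\kappa-\theta).\qedhere
\]
\end{proof}

\section{Sector ordering on every frame}\label{sec:sector}
The bound $h_s(X)\ge c_R$ will supply our lower bounds. We need it to be an
equality at the proposed optimum. That requires the residual sector to
dominate the fitted sector.

\begin{theorem}[Strict sector gap]\label{thm:gap}
For every frame and every feasible budget,
\[
 c_R-\frac{c_F}{\kappa}\ge
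 \frac{\mu\{(n-1)\mu-n\mu_1\}}{n(n-1)(\mu+r)(r+1+\mu_1)}>0.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:averages},
\[
 c_R-\frac{c_F}{\kappa}
 =\frac{\{n(r+1)+(n-1)\mu\}\theta-n\mu}{n(n-1)(\mu+r)}.
\]
Cauchy--Schwarz gives
$\theta\ge(\E\xi)^2/\E\{\xi(\xi+r)\}=\mu/(r+1+\mu_1)$.
Substitute this bound and use \eqref{eq:newton}.
\end{proof}

A \emph{symmetry} of $X$ is a signed permutation matrix that commutes with
$\Gamma=XX^\top$. The frame is \emph{doubly transitive} if its symmetries
act doubly transitively on the row indices. It is an ETF if $|\Gamma_{ij}|$
is constant for $i\ne j$. This constant is nonzero because $m>d$.

\begin{corollary}[Sharp risk and all maximizers]\label{cor:twosector}
Let $s$ be feasible. Suppose that $X$ is
\begin{enumerate}
\item a replica or a simplex sum; or
\item a doubly transitive ETF; or
\item any ETF, and $s\ge m-4$.
\end{enumerate}
Then $h_s(X)=c_R$. The maximizers are exactly the nonzero residual responses.
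\end{corollary}
\begin{proof}
It suffices to show that $C\in\operatorname{span}\{I,\Gamma\}$. Then
$C=c_R(I-\Pi)+c_F\Pi$, so
\[
 c_RJ_0(y)-y^\top Cy=(\kappa c_R-c_F)\|\Pi y\|^2,
\]
and Theorem~\ref{thm:gap} applies.

Every symmetry $U$ commutes with $C$. Indeed, $UX=XO$ for an orthogonal $O$.
Replacing $(X,y)$ by $(UX,Uy)$ only relabels subsets. Replacing $X$ by $XO$
only rotates the fits.

In case 1, reorder the rows and change their signs. Then $\Gamma$ is block
diagonal with identical blocks $aI+a'\mathbf1\mathbf1^\top$, where $a'\ne0$.
Negating one block is a symmetry, so $C$ is block diagonal. Permutations
within and between blocks force its blocks to be one fixed combination of
$I$ and $\mathbf1\mathbf1^\top$. In case 2, double transitivity makes
$C_{ii}$ and $C_{ij}/\Gamma_{ij}$, $i\ne j$, constant.

For case 3, put $D=S^c$, $z=n+r$ and $L=I-\Gamma/z$. The Woodbury formula
gives
\[
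 \mathbb P(S)\propto\det(z-\Gamma_{DD}),\qquad
 w_S=X^\top y/z-X_D^\top(z-\Gamma_{DD})^{-1}(Ly)_D.
\]
The last term has mean proportional to $X^\top y$. Hence $C$ equals $LHL$
minus a multiple of $\Gamma$. Here $H$ is the mean of
$\Gamma_{DD}(z-\Gamma_{DD})^{-2}$, extended by zeros.

Fix $i$ and change row signs so that $\Gamma_{ij}>0$ for all $j$. Join two
of the other rows when their inner product is negative. The entries of
$\Gamma^2=n\Gamma$ determine the degrees of this graph from $(m,d)$. They
also determine the number of common neighbors of adjacent pairs and of
nonadjacent pairs. This is the usual strongly regular graph of an ETF
\citep{waldron2009}. These numbers fix the count of each rooted induced
subgraph on at most three vertices, for any root $j$. Since $|D|\le4$, those
counts determine $H_{ii}$ and $H_{ij}/\Gamma_{ij}$. Both quantities are
unchanged by sign changes. Thus $H$, and hence $C$, lies in
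$\operatorname{span}\{I,\Gamma\}$.
\end{proof}

Case 2 includes the infinite Paley family with $m=2d$ \citep{taylor1992}.

\section{Spectral comparison with replicas}\label{sec:comparison}
For $0\le k\le\min(s,d-1)$ and $0<t\le1$, define
\[
 \psi_k(X;t)=\sum_{|S|=s}\tr\{T_k(G_S)\,t^{G_S}\}.
\]
By \eqref{eq:xi}, $\E t^\xi$ is proportional to
$\sum_kr^{d-1-k}\psi_k(X;t)$. The constant does not depend on $X$, by
\eqref{eq:mass}. Terms with $k>s$ vanish.

\begin{theorem}[Weighted Laplace comparison]\label{thm:laplace}
Let $d$ divide $m$, let $1\le s<m$, and let $X_\star$ be a replica. For every
$X\in\mathcal F(m,d)$ and every $0\le k\le\min(s,d-1)$,
\begin{equation}\label{eq:laplace}
 \psi_k(X;t)\le\psi_k(X_\star;t),\qquad 0<t<1.
\end{equation}
If $2\le s\le m-2$, there is a positive function $q$ on $(0,1)$, depending
only on $(m,d,s)$, such that
\begin{equation}\label{eq:laplace-strict}
 \psi_0(X_\star;t)-\psi_0(X;t)\ge q(t)\,\mathcal E(X).
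\end{equation}
\end{theorem}

The proof has three steps. We first prove a rank-one sign inequality. It
gives a differential inequality for $\psi_k$, which we then integrate.

\subsection{A rank-one association inequality}
\begin{lemma}\label{lem:rankone}
Let $B$ be symmetric, let $x$ be a unit vector, and put $P=xx^\top$ and
$G=B+P$. Let $a,a'\ge0$. Suppose that $f(\beta)+a\beta$ is nonincreasing on
the spectrum of $B$, and that $g(\gamma)+a'\gamma$ is nonincreasing on the
spectrum of $G$. Then
\[
 x^\top f(B)(I-P)g(G)x\ge aa'\,\|(I-P)Bx\|^2.
\]
\end{lemma}
\begin{proof}
Extend $f$ and $g$ to $\mathbb R$, keeping the stated monotonicity. Choose
an orthonormal basis $(v_l)$ of $x^\perp$ that diagonalizes the compression
of $B$, with eigenvalues $c_l$. Put $\eta_l=x^\top Bv_l$. Since $Pv_l=0$,
\[
 (B-c_l)v_l=(G-c_l)v_l=\eta_lx.
\]
Write $f(\beta)=f(c_l)-\phi_l(\beta)(\beta-c_l)$, where $\phi_l\ge a$.
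Likewise write $g(\gamma)=g(c_l)-\chi_l(\gamma)(\gamma-c_l)$, where
$\chi_l\ge a'$. Then
\[
 x^\top f(B)v_l=-\eta_l\,x^\top\phi_l(B)x,\qquad
 x^\top g(G)v_l=-\eta_l\,x^\top\chi_l(G)x.
\]
The product of these two numbers is at least $aa'\eta_l^2$. Sum over $l$.
\end{proof}

\subsection{The hypergeometric differential inequality}
Put $M=m-s$, $\nu=M-n$ and $\sigma=s-k$. Consider the operator
\[
 \mathcal L_k=t(1-t)\partial_t^2+\{\nu+1+(n+\sigma-1)t\}\partial_t-n\sigma.
\]
It acts on real powers by
\begin{equation}\label{eq:powers}
 \mathcal L_kt^\gamma
 =\gamma(\nu+\gamma)t^{\gamma-1}-(\sigma-\gamma)(n-\gamma)t^\gamma.
\end{equation}
We will use twice that the omitted rows give
\begin{equation}\label{eq:omitted}
 n-G_S\succeq0,\qquad \tr(n-G_S)=M.
\end{equation}

\begin{lemma}[Exchange inequality]\label{lem:exchange}
For every frame and every $1\le s<m$, we have $\mathcal L_k\psi_k\ge0$ on
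$(0,1)$. For a replica, $\mathcal L_k\psi_k=0$. If $2\le s\le m-2$, then
\begin{equation}\label{eq:exchange-strict}
 \mathcal L_0\psi_0(X;t)\ge
 \frac{M-1}{6}\binom{m-3}{s-2}\,t^n\log^3(1/t)\,\mathcal E(X).
\end{equation}
\end{lemma}
\begin{proof}
All sums below run over pairs $(U,i)$ with $|U|=s-1$ and $i\notin U$, unless
indicated otherwise. For such a pair write
\[
 x=x_i,\quad P=P_i,\quad P^\perp=I-P,\quad B=G_U,\quad G=B+P,\quad T=T_k(B).
\]

\medskip\noindent\textbf{An exact formula for the defect.}
By \eqref{eq:deletion}, the pairs with $U\cup\{i\}=S$ satisfy
$\sum TP=T_k(G_S)G_S$ and $\sum TP^\perp=T_k(G_S)(\sigma-G_S)$.
Thus \eqref{eq:powers} gives
\[
 \mathcal L_k\psi_k
 =\sum\tr\bigl[T\{P(\nu+G)t^{G-1}-P^\perp(n-G)t^G\}\bigr].
\]
Next,
\[
 P(\nu+G)-P^\perp(n-G)=(M+1)P-(n-B).
\]
For fixed $U$ there are $M+1$ choices of $i$, and their projectors sum to
$n-B$. The right side therefore sums to zero over $i$. Multiply it by $T$ on
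the left and $t^B$ on the right, and subtract its trace. We obtain
\begin{equation}\label{eq:centered}
 \mathcal L_k\psi_k
 =\sum\tr\bigl[T\{P(\nu+G)(t^{G-1}-t^B)+P^\perp(n-G)(t^B-t^G)\}\bigr].
\end{equation}
Put $t=e^{-\tau}$. Since $G-B=P$ and $B-(G-1)=P^\perp$, Duhamel's formula
gives
\begin{align*}
 t^B-t^G&=\int_0^\tau e^{-uG}Pe^{-(\tau-u)B}\,du,\\
 t^{G-1}-t^B&=\int_0^\tau e^{-u(G-1)}P^\perp e^{-(\tau-u)B}\,du.
\end{align*}
Insert these in \eqref{eq:centered} and use $P=xx^\top$. Transposing the
first resulting scalar yields
\begin{equation}\label{eq:defect}
 \mathcal L_k\psi_k=\sum\int_0^\tau x^\top f_u(B)P^\perp g_u(G)x\,du,
\end{equation}
where
\[
 f_u(B)=e^{-(\tau-u)B}T_k(B),\qquad
 g_u(\gamma)=e^{-u\gamma}\{n-\gamma+e^u(\nu+\gamma)\}.
\]
For a replica, $x$ is an eigenvector of $B$. Every integrand is then zero.

\medskip\noindent\textbf{Monotonicity of the first factor.}
Let $0\le\beta\le\beta'$ be two eigenvalues of $B$. The matching eigenvalues
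of $T_k(B)$ are nonnegative. The first exceeds the second by $\beta'-\beta$
times $e_{k-1}$ of the remaining eigenvalues, with $e_{-1}=0$. Hence $f_u$ is
nonincreasing on the spectrum of $B$. For $k=0$ we use $B\preceq nI$. Then
Lemma~\ref{lem:rankone} allows
\[
 a=(\tau-u)e^{-(\tau-u)n}.
\]

\medskip\noindent\textbf{Monotonicity of the second factor.}
The function $g_u$ need not decrease on all of $[0,n]$. It does decrease on
the spectrum of $G$. Let $\gamma<\gamma'$ be eigenvalues of $G$, and put
$c=n-\gamma$ and $c'=n-\gamma'$. By \eqref{eq:omitted}, $c>c'\ge0$ and
$c+c'\le M$. Write $g_u(\gamma)=e^{-u\gamma}\ell(c)$, where
$\ell(c)=c+e^u(M-c)\ge M$. Then
\begin{align*}
 \frac{\ell(c')-\ell(c)}{\ell(c')+\ell(c)}
 &=\frac{(c-c')(e^u-1)}{2Me^u-(c+c')(e^u-1)}\\
 &\le\frac{c-c'}{M}\tanh\frac u2\le\tanh\frac{(c-c')u}{2M}.
\end{align*}
The last step uses $c-c'\le M$ and concavity of $\tanh$ on $[0,\infty)$.
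Thus $\log\{\ell(c')/\ell(c)\}\le u(\gamma'-\gamma)/M$, and
\[
 g_u(\gamma)\ge g_u(\gamma')\exp\{u(1-1/M)(\gamma'-\gamma)\}.
\]
Since $g_u(\gamma')\ge Me^{-un}$, Lemma~\ref{lem:rankone} allows
\[
 a'=(M-1)ue^{-un}\ge0.
\]
Every integrand in \eqref{eq:defect} is therefore nonnegative.

\medskip\noindent\textbf{The strict bound.}
For $k=0$ we have $\int_0^\tau aa'\,du=(M-1)t^n\tau^3/6$. It remains to sum
$\|P^\perp Bx\|^2$. Fix $i$ and put $z_j=(I-P_i)P_jx_i$ for $j\ne i$.
Tightness gives $\sum_jz_j=0$. Hence
\[
 \sum_{U\not\ni i}\Bigl\|\sum_{j\in U}z_j\Bigr\|^2
 =\left\{\binom{m-2}{s-2}-\binom{m-3}{s-3}\right\}\sum_j\|z_j\|^2
 =\binom{m-3}{s-2}\sum_j\|z_j\|^2.
\]
Finally, $\|z_j\|^2$ is the $(i,j)$ term of \eqref{eq:energy}. Summing over
$i$ proves \eqref{eq:exchange-strict}.
\end{proof}

\subsection{Integration of the inequality}
\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
Write $\psi=\psi_k(X;\cdot)$ and $p=\psi_k(X_\star;\cdot)$. Both are finite
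nonnegative combinations of powers of $t$. By \eqref{eq:mass},
$\psi(1)=p(1)>0$. In particular $p>0$ on $(0,1]$.

Put $\omega(t)=t^{\nu+1}(1-t)^{-(m-k)}$. Since $\nu+n+\sigma=m-k$ and
$\mathcal L_kp=0$,
\begin{equation}\label{eq:wronskian}
 \{\omega(\psi'p-\psi p')\}'=\frac{\omega\,p\,\mathcal L_k\psi}{t(1-t)}.
\end{equation}
By \eqref{eq:omitted}, every exponent in $\psi$ and $p$ is at least
$\max(0,-\nu)$. Exponents $\gamma$ and $\gamma'$ contribute a multiple of
$(\gamma-\gamma')t^{\gamma+\gamma'+\nu}$ to $t^{\nu+1}(\psi'p-\psi p')$.
If $\gamma\ne\gamma'$, this power exceeds $|\nu|$. The expression in braces
in \eqref{eq:wronskian} therefore tends to zero as $t\downarrow0$.

Integrate \eqref{eq:wronskian} from $0$, divide by $\omega p^2$, and
integrate up to $1$. This gives
\[
 1-\frac{\psi(t)}{p(t)}
 =\int_t^1\frac1{\omega(v)p(v)^2}
   \int_0^v\frac{\omega(u)p(u)\,\mathcal L_k\psi(u)}{u(1-u)}\,du\,dv.
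\]
The kernel is positive and does not depend on $X$.
Lemma~\ref{lem:exchange} now proves both \eqref{eq:laplace} and
\eqref{eq:laplace-strict}.
\end{proof}

The case $k=0$ is a statement about uniform erasures.

\begin{corollary}[Sharp hypergeometric bound]\label{cor:uniform}
Let $d$ divide $m$, let $X\in\mathcal F(m,d)$, and let $S$ be a uniform
subset of size $1\le s<m$. Let $K=|S\cap\{1,\ldots,n\}|$. For all real
$\zeta$ and all $z>0$,
\[
 \E\tr e^{\zeta G_S}\le d\,\E e^{\zeta K},\qquad
 \E\tr(G_S+z)^{-1}\le d\,\E(K+z)^{-1}.
\]
Replicas attain both bounds. If $2\le s\le m-2$ and $\zeta\ne0$, no other
frame attains either bound.
\end{corollary}
\begin{proof}
Each eigenvalue of $G_S$ in a replica is a group count with the law of $K$.
For $\zeta<0$, take $k=0$ and $t=e^\zeta$ in Theorem~\ref{thm:laplace}. For
$\zeta>0$, apply this to $S^c$ and use $G_S=n-G_{S^c}$. The second bound
follows from $(G_S+z)^{-1}=\int_0^1t^{z-1}t^{G_S}\,dt$.
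\end{proof}

The resolvent trace is the posterior mean-square error for an isotropic
Gaussian prior and unit Gaussian noise. Replicas are thus the worst frames
for that erasure problem. The same comparison makes them the best frames
for calibrated sampling.

\section{Optimal designs}\label{sec:optimal}
\subsection{Replicas and simplex sums}
When $d$ divides $m$, let $(K_1,\ldots,K_d)$ have mass proportional to
$\prod_j\binom n{k_j}(r+k_j)$ on $\sum_jk_j=s$. These are the group counts of
a replica under \eqref{eq:law}. Following \citet{rhee2026}, put
\[
 \alpha(m,d,s,r)=\E\frac{K_1(n-K_1)}{n(n-1)(r+K_1)^2}
 =\frac{V_{s,r}(X_\star)}{n(m-d)}.
\]

\begin{theorem}[Optimal frames and uniqueness]\label{thm:main}
Fix $\lambda_0>0$ and a feasible budget $s$, with calibrated penalty $r$.
\begin{enumerate}
\item If $d$ divides $m$, then
\[
 \min_{X\in\mathcal F(m,d)}h_s(X)=\alpha(m,d,s,r),
\]
and every replica attains the minimum. If $2\le s\le m-2$, there is
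$c=c(m,d,s,\lambda_0)>0$ such that every frame satisfies
\begin{equation}\label{eq:stability}
 h_s(X)\ge\alpha(m,d,s,r)+c\,\mathcal E(X).
\end{equation}
In particular, replicas are then the only minimizers.
\item If $m-d$ divides $m$, then
\[
 \min_{X\in\mathcal F(m,d)}h_s(X)
 =\Bigl(\frac d{m-d}\Bigr)^2
  \alpha\Bigl(m,\,m-d,\,m-s,\,\frac{rd}{m-d}\Bigr),
\]
and every simplex sum attains the minimum. If $2\le s\le m-2$, these are the
only minimizers.
\end{enumerate}
\end{theorem}
\begin{proof}
\noindent\textbf{Replicas.}
For every $r>0$,
\[
 \theta(X)=1-r\int_0^1t^{r-1}\,\E t^\xi\,dt.
\]
Theorem~\ref{thm:laplace} shows that replicas maximize $\E t^\xi$ at each
$t\in(0,1)$. They therefore minimize $\theta$. By \eqref{eq:V},
\begin{equation}\label{eq:Vcompare}
 V_{s,r}(X)\ge V_{s,r}(X_\star)+c'\mathcal E(X).
\end{equation}
Here $c'\ge0$ does not depend on $X$, and $c'>0$ if $2\le s\le m-2$. This
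inequality holds for all $r>0$ and $1\le s<m$, without calibration.
Proposition~\ref{prop:averages} turns it into the lower bound on $h_s(X)$.
Corollary~\ref{cor:twosector} gives equality for replicas.

\medskip\noindent\textbf{Simplex sums.}
Put $n'=m/(m-d)$ and $r'=rn'/n$. Let $Y\in\mathcal F(m,m-d)$ be a Naimark
complement of $X$, so that $YY^\top=n'(I-\Pi)$. For $D=S^c$, consider
\[
 G_S/n=I-X_D^\top X_D/n,\qquad I-\Pi_{DD}=Y_DY_D^\top/n',\qquad
 Y_D^\top Y_D/n'.
\]
The first two spectra differ by a fixed number of ones. The last two differ
by a fixed number of zeros. Hence $\det(G_S+r)$ is a constant multiple of
$\det(Y_D^\top Y_D+r')$. Thus $D$ has the law \eqref{eq:law} for
$(Y,m-s,r')$.

The function $v(1-v)/(v+r/n)^2$ vanishes at $0$ and $1$. It therefore has the
same trace on all three matrices. Since $r/n=r'/n'$, this proves
\[
 V_{s,r}(X)=V_{m-s,r'}(Y).
\]
Now $Y$ is a replica exactly when, up to row signs and order, $\Pi$ is block
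diagonal with blocks $I-\mathbf1\mathbf1^\top/n'$ of size $n'$. That says
that $X$ is a simplex sum. Apply \eqref{eq:Vcompare} to $Y$. The minimum of
$V_{s,r}(X)$ is $n'd\,\alpha(m,m-d,m-s,r')$. Divide by $n(m-d)$ and use
Proposition~\ref{prop:averages} and Corollary~\ref{cor:twosector} as before.
\end{proof}

Every frame has $\sum_{i,j}(x_i^\top x_j)^2=mn$. By Cauchy--Schwarz, an ETF
maximizes $\mathcal E$ whenever it exists. The guaranteed excess in
\eqref{eq:stability} is therefore largest for ETFs.

\subsection{The size of the gain}
Let $d$ divide $m$, take $s=d$, and let $\lambda_0\downarrow0$. Then
$r=\mu\lambda_0/n\to0$. By \eqref{eq:mu}, $\mu\to n/(m-d+1)$ and $\mu_1\to0$.
For a replica, $\xi$ is an integer and $\E\xi(\xi-1)\to0$, so
$\theta-\mu\to0$. If every $d$ rows of $X$ are independent, then
$\theta(X)\to1$. Equation~\eqref{eq:averages} gives
\[
 h_d(X_\star)\longrightarrow\frac1n,\qquad
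 h_d(X)\ge c_R\longrightarrow\frac dn.
\]
Such frames lose at least a factor $d$ in the limit.

For an exact example, take $m=6$ and $d=s=3$, and put $u=1+r$. The six
diagonals of the icosahedron form an ETF $X_{\rm ico}$. For each
$c=\pm1/\sqrt5$, ten triples have spectrum $(1-2c,1+c,1+c)$. Hence
\[
 h_3(X_{\rm ico})=\frac3{2(5u^2-4)},\qquad
 h_3(X_\star)=\frac{3u^2-1}{2u^2(5u^2-3)}.
\]
At $r=1$ these values are $3/32$ and $11/136$. Their ratio tends to $3$ as
$r\downarrow0$.

\subsection{Anisotropic queries}
For other queries we determine the minimum within a factor two. We use one
further published result. For $n,d\ge2$, $d\le s<nd$ and $W\succeq0$, a
replica of the coordinate basis has sharp risk $\alpha(m,d,s,r)\max_jW_{jj}$
\citep[Theorem~4.1]{rhee2026}.

\begin{proposition}[All queries within a factor two]\label{prop:queries}
Let $d\ge2$ divide $m$, let $d\le s<m$, and put $\alpha=\alpha(m,d,s,r)$.
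For every nonzero $W\succeq0$, some replica has risk $\alpha\tr(W)/d$. Every
frame has risk greater than half of this value.
\end{proposition}
\begin{proof}
By the Schur--Horn theorem, $W$ has constant diagonal in some orthonormal
basis. Replicate that basis and apply the cited result.

For the lower bound put $a=1+\mu_1$. Convexity gives, for $v\ge0$,
\[
 \frac{n-v}{v+r}\ge\frac{n-a}{a+r}-\frac{n+r}{(a+r)^2}(v-a).
\]
Multiply by $v/(v+r)$, evaluate at $G_S$, and take expectations. The last
term has mean zero by \eqref{eq:moments}. Hence
\[
 \E\,G_S(n-G_S)Q_S^2\succeq\frac{\mu(n-a)}{(\mu+r)(a+r)}I.
\]
Average the risk over an orthonormal residual basis and use
\eqref{eq:blocks}. This gives
\[
 h_s(X,W)\ge\underline\alpha\,\frac{\tr W}{d},\qquad
 \underline\alpha=\frac{\mu(n-a)}{n(n-1)(\mu+r)(a+r)}.
\]
For a replica, $\xi$ is an integer. When $\xi\ge1$, we have
$(a+r)/(\xi+r)\le1+\mu_1/\xi$. Thus
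\[
 (a+r)\,\E\frac{\xi(n-\xi)}{\xi+r}
 \le\mu(n-a)+\mu_1(n-\mu)<2\mu(n-a).
\]
The last step is \eqref{eq:newton}. The expectation on the left equals
$n(n-1)(\mu+r)\alpha$. Therefore $\alpha<2\underline\alpha$.
\end{proof}

\subsection{Why equal row norms matter}
Fixing the Gram matrix alone is not enough. Take the rows
$\sqrt n\,e_1,\ldots,\sqrt n\,e_d$ together with $m-d$ zero rows. This design
has the same calibrated penalty $r$. Its fit is
$(w_S)_j=\sqrt n\,y_j\mathbf1\{j\in S\}/(n+r)$. Unbiasedness forces
$\mathbb P(j\in S)=(n+r)/(n+\lambda_0)$ for $j\le d$. Its sharp isotropic
risk is therefore
\[
 \frac{n-\mu}{(n+r)(n+\lambda_0)}.
\]
At $s=d$, this tends to $(m-d)/\{n(m-d+1)\}$ as $\lambda_0\downarrow0$. That
is less than the replica limit $1/n$.

\section{Scope and open questions}
Theorem~\ref{thm:main} solves the isotropic design problem when $d$ or $m-d$
divides $m$. The optimal frame depends on neither the target nor the budget.
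Uniqueness excludes $s=1$ and $s=m-1$, where all frames have the same
subframe spectra.

Two cases remain unresolved. For anisotropic queries we have only the factor
two in Proposition~\ref{prop:queries}. Does \eqref{eq:laplace} hold in the
Loewner order once the trace is removed? That would make rotated replicas
exactly optimal for every query at $s\ge d$. For other sizes $(m,d)$,
Lemma~\ref{lem:exchange} still holds, but we do not know the optimal frame.
Is it again independent of the target and the budget?

\section*{AI use statement}
An AI system produced the proofs and the text. The only computer-assisted
input is the cited theorem used for the upper bound in
Proposition~\ref{prop:queries}.

\appendix
\section{Source relations}\label{app:sources}
\paragraph{Response geometry.}
The split into residual and fitted sectors, and the computation of their
coefficients from resolvent traces, follow the three-deletion argument of
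\citet[Theorem~5.2]{rhee2026}. That argument obtains the strict gap for ETFs
from a certificate with 581 coefficients. Theorem~\ref{thm:gap} replaces the
certificate and covers every frame and feasible budget. It does not replace
Rhee's stronger inequality for arbitrary queries on replicas. Rhee makes no
claim about optimality over designs.

\paragraph{Subframe spectra.}
Under independent erasures, \citet{haikin2018} show that unit-norm tight
frames share their first three spectral moments. The fourth depends on
$\sum_{i,j}(x_i^\top x_j)^4$. Lemma~\ref{lem:moments} is a
determinant-weighted counterpart of the first fact, and $\mathcal E$ is the
same fourth-order statistic up to sign and a constant.
Theorem~\ref{thm:laplace} controls the whole Laplace transform at the
opposite extreme from ETFs.

\paragraph{Sampling without replacement.}
\citet{gross2010} bound matrix moment generating functions by passing to
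sampling with replacement. Combined with the Golden--Thompson inequality,
that gives the first bound in Corollary~\ref{cor:uniform} with a binomial
count in place of $K$. The hypergeometric bound is smaller and is attained.
For scalar populations, the extremal role of zero--one values goes back to
Kemperman; see \citet{greene2017}.

\paragraph{Classical tools.}
The matrices $T_k$ are the Newton transformations.
Equation~\eqref{eq:powers} encodes the detailed balance relation of the
Bernoulli--Laplace urn, familiar from Stein's method for the hypergeometric
law. Lemma~\ref{lem:rankone} is a rank-one variant of Chebyshev's association
inequality. The integration of \eqref{eq:wronskian} is Sturm's comparison
argument. The work specific to this paper is the defect formula
\eqref{eq:defect} and the proof of its sign.

\begin{thebibliography}{99}
\bibitem[Bodmann and Paulsen(2005)]{bodmann2005}
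B.~G. Bodmann and V.~I. Paulsen. Frames, graphs and erasures.
\emph{Linear Algebra and its Applications}, 404:118--146, 2005.

\bibitem[Derezi\'nski and Warmuth(2018)]{derezinski2018}
M.~Derezi\'nski and M.~K. Warmuth. Reverse iterative volume sampling for
linear regression. \emph{Journal of Machine Learning Research},
19(23):1--39, 2018.

\bibitem[Greene and Wellner(2017)]{greene2017}
E.~Greene and J.~A. Wellner. Exponential bounds for the hypergeometric
distribution. \emph{Bernoulli}, 23(3), 2017. arXiv:1507.08298.

\bibitem[Gross and Nesme(2010)]{gross2010}
D.~Gross and V.~Nesme. Note on sampling without replacing from a finite
collection of matrices. arXiv:1001.2738, 2010.

\bibitem[Haikin et~al.(2018)Haikin, Zamir, and Gavish]{haikin2018}
M.~Haikin, R.~Zamir, and M.~Gavish. Frame moments and Welch bound with
erasures. arXiv:1801.04548, 2018.

\bibitem[Holmes and Paulsen(2004)]{holmes2004}
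R.~B. Holmes and V.~I. Paulsen. Optimal frames for erasures.
\emph{Linear Algebra and its Applications}, 377:31--51, 2004.

\bibitem[Rhee(2026)]{rhee2026}
K.~Rhee. Exact calibration and sharp risk geometry for volume-sampled ridge
regression. arXiv:2610.07721, 2026.

\bibitem[Rhee et~al.(2026)Rhee, Byun, and Seo]{rheebyunseo2026}
K.~Rhee, H.~Byun, and J.~Seo. Contact geometry and covariance deficits in
volume-sampled least squares. arXiv:2608.26877, 2026.

\bibitem[Taylor(1992)]{taylor1992}
D.~E. Taylor. Two-graphs and doubly transitive groups.
\emph{Journal of Combinatorial Theory, Series A}, 61:113--122, 1992.

\bibitem[Waldron(2009)]{waldron2009}
S.~Waldron. On the construction of equiangular frames from graphs.
\emph{Linear Algebra and its Applications}, 431:2228--2242, 2009.
\end{thebibliography}
\end{document}
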